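# Short Proofs for Computable Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Miyabe proved that every sufficiently general computable prediction converges to the true conditional probabilities along computably random sequences, and that the convergence has no computable rate even when the sequence is computable. We give simpler proofs of both parts. For the first, a single measure built from squares yields the summability of the Kullback–Leibler divergences, the convergence in difference and the convergence in ratio. It requires neither a martingale characterization of randomness nor a martingale convergence theorem. For the second, we flip the bits of the given sequence independently and read off the result from one inequality.

**Keywords:** Computable prediction · Computable randomness · Rate of convergence

## 1 Introduction

A forecaster reads a binary sequence and announces, before each bit, how likely that bit is to be 1. Will a good forecaster come to agree with the source of the data? Can we tell how long this will take?

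Solomonoff [8] answered the first question for a forecaster that cannot be computed. Miyabe [3] answered both questions for computable forecasters. In his framework, a property holds for all *sufficiently general* computable predictions if it holds for every computable measure that dominates some fixed computable measure up to a constant factor. His main result has two parts.

- Such predictions converge to the truth along every computably random sequence, both in difference and in ratio, and their Kullback–Leibler divergences are summable [3, Theorems 3.1 and 3.2].
- Even along a computable sequence, no decreasing computable sequence tending to 0 bounds their errors [3, Theorem 4.4].

We prove both parts at full strength. In particular, the measures may vanish on an undecidable set of cylinders.

The original proof of the first part uses two martingales, Rute's martingale characterization of computable randomness, and an effective version of Doob's upcrossing argument. We apply the definition of computable randomness once, to one explicit measure. The only identity needed is the formula for a variance.

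The original proof of the second part uses an infinite mixture of point masses, weighted by the stages of a universal prefix-free machine. We use independent coins instead. Each value of our measure is a finite product of rationals, so its computability is immediate. As in the original, the contradiction comes from the undecidability of the halting problem, which is the only non-elementary fact used in this paper.

Section 2 fixes the notation and describes earlier arguments. Section 3 proves the convergence. Section 4, which is independent of Sect. 3, treats its rate.

## 2 Preliminaries

### 2.1 Measures and Computable Randomness

We write $\lambda$ for the empty string and $\prec$ for the prefix relation. For a string or sequence $X$, let $X_{\le n}=X_1\cdots X_n$ and $X_{<n}=X_1\cdots X_{n-1}$. For a bit $k$, let $\overline{k}=1-k$.

A *measure* on $2^\omega$ is identified with a function $\mu:2^{<\omega}\to[0,\infty)$ such that $\mu(\sigma)=\mu(\sigma0)+\mu(\sigma1)$. It is a *probability measure* if $\mu(\lambda)=1$. When $\mu(\sigma)>0$, its prediction of the bit $k$ after $\sigma$ is $\mu(k|\sigma)=\mu(\sigma k)/\mu(\sigma)$.

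A real-valued function is *computable* if an algorithm approximates its value to any requested precision at every input in its domain. For non-negative functions $f,g$ with the same domain, $g$ *m-dominates* $f$ if $f\le Cg$ for some positive integer $C$.

The following definition is the one used in [3].

**Definition 2.1 (Rute [6]).** *Let $\mu$ be a computable probability measure. A sequence $X$ is* $\mu$-computably random *if $\mu(\sigma)>0$ for all $\sigma\prec X$ and, for each computable measure $\eta$, the ratio $\eta(\sigma)/\mu(\sigma)$ is bounded over $\sigma\prec X$.*

### 2.2 Earlier Convergence Arguments

For an optimal c.e. semi-measure, the almost sure convergence in difference is due to Solomonoff [8], and the convergence in ratio to Gács (see [2, Theorem 3]). For individual sequences, Vovk [10, 11] bounded sums of squared Hellinger distances by normalizing the geometric mean of two predictions. Hutter and Muchnik [2] use the same device.

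Miyabe's proof of [3, Theorem 3.1] adds the accumulated Kullback–Leibler divergences to $\ln(C\xi/\mu)$, which produces a non-negative martingale. Huttegger, Walsh and Zaffora Blando [1] use the same Doob decomposition to characterize Martin-Löf and Schnorr randomness for measures of full support. For the ratio, Miyabe argues separately from the convergence of $\xi/\mu$. A later survey of his framework is [4].

We keep Miyabe's idea of storing the accumulated errors in a test of randomness, but apply it to the square of the bounded ratio $\mu/\xi$. It is classical that the square of a martingale can be compensated in two ways, by its squared increments or by their conditional expectations (see [12, Chap. 12]). A related betting strategy appears in [11, Lemma 4]. Using both compensations together is what makes a separate argument for the ratio unnecessary.

### 2.3 The Kullback–Leibler Divergence

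Let $p,q$ be probability distributions on $\{0,1\}$ such that $q(k)=0$ implies $p(k)=0$. Put $x_k=p(k)/q(k)$, and let sums range over those $k$ with $q(k)>0$. The *Kullback–Leibler divergence* is
$$D(p\,\|\,q)=\sum_k q(k)\,x_k\ln x_k,$$
where $0\ln0=0$. It is non-negative, since $x\ln x\ge x-1$ and $\sum_k q(k)(x_k-1)=0$. In the same way, $x\ln x\le x(x-1)=(x-1)^2+(x-1)$ gives
$$D(p\,\|\,q)\le\sum_k q(k)(x_k-1)^2. \tag{1}$$

## 3 Convergence Along Computably Random Sequences

### 3.1 Statement of the Results

One estimate covers both kinds of convergence.

**Theorem 3.1.** *Let $\mu$ and $\xi$ be computable probability measures such that $\xi$ m-dominates $\mu$, and let $X$ be $\mu$-computably random. Then*
$$\sum_{n=1}^\infty\left[D\big(\mu(\cdot|X_{<n})\,\|\,\xi(\cdot|X_{<n})\big)+\left(\frac{\mu(X_n|X_{<n})}{\xi(X_n|X_{<n})}-1\right)^{2}\right]<\infty .$$

**Corollary 3.2.** *Under the same assumptions, as $n\to\infty$,*
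$$\frac{\xi(X_n|X_{<n})}{\mu(X_n|X_{<n})}\to1\qquad\text{and}\qquad \xi(k|X_{<n})-\mu(k|X_{<n})\to0\quad(k=0,1).$$

*Proof.* By Theorem 3.1, $y_n=\mu(X_n|X_{<n})/\xi(X_n|X_{<n})$ tends to 1, and hence so does $1/y_n$. The absolute difference of the predictions is the same for both bits. For $k=X_n$ it equals $\xi(X_n|X_{<n})\,|y_n-1|$, which is at most $|y_n-1|$. □

These two statements contain Theorems 3.1 and 3.2 of [3]. They also show that the errors in ratio are square-summable.

### 3.2 Strings of Measure Zero

We cannot in general decide whether $\xi(\sigma)=0$. The following routine observation removes the need to do so.

**Lemma 3.3.** *Let $\xi$ be a computable measure and $T=\{\sigma:\xi(\sigma)>0\}$. Let $f:T\to\mathbb R$ and $B:2^{<\omega}\to\omega$ be computable, with $0\le f\le B$ on $T$. Then the product $\xi f$, extended by $0$ outside $T$, is computable on all strings.*

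*Proof.* Given $\sigma$ and a rational precision $\epsilon>0$, approximate $\xi(\sigma)$ until one of the inequalities $\xi(\sigma)>0$ and $B(\sigma)\xi(\sigma)<\epsilon$ is confirmed. At least one is true, so the search ends. In the first case, compute $\xi(\sigma)f(\sigma)$ to within $\epsilon$. In the second, output $0$. □

### 3.3 Proof of Theorem 3.1

*Proof.* Fix a positive integer $C$ with $\mu\le C\xi$, and let $T=\{\sigma:\xi(\sigma)>0\}$. This set is closed under prefixes. Since $\mu$ vanishes outside $T$, it contains every prefix of $X$. For $\sigma\in T$, write
$$E_\sigma f=\sum_{k:\ \sigma k\in T}\xi(k|\sigma)f(\sigma k)$$
for the average of $f$ over the next bit. Define three functions from $T$ to $[0,1]$ by
$$r(\sigma)=\frac{\mu(\sigma)}{C\xi(\sigma)},\qquad s(\sigma k)=\big(r(\sigma k)-r(\sigma)\big)^2,\qquad v(\sigma)=E_\sigma s,$$
with $s(\lambda)=0$. The additivity of $\mu$ gives $E_\sigma r=r(\sigma)$. Thus $v(\sigma)$ is a variance:
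$$v(\sigma)=E_\sigma(r^2)-r(\sigma)^2. \tag{2}$$
For $\sigma\in T$, put
$$S(\sigma)=\sum_{t=1}^{|\sigma|}\big(v(\sigma_{<t})+s(\sigma_{\le t})\big),\qquad N(\sigma)=3-2r(\sigma)^2+S(\sigma).$$
Let $\eta=\xi N$ on $T$ and $\eta=0$ elsewhere.

*The function $\eta$ is a measure.* We have $1+S(\sigma)\le N(\sigma)\le3+2|\sigma|$, so $\eta$ is non-negative. By (2),
$$E_\sigma N-N(\sigma)=-2v(\sigma)+v(\sigma)+E_\sigma s=0 .$$
Multiplying by $\xi(\sigma)$ gives $\eta(\sigma0)+\eta(\sigma1)=\eta(\sigma)$ for $\sigma\in T$. For $\sigma\notin T$, all three values are $0$.

*The measure $\eta$ is computable.* The functions $r$ and $s$ are computable on $T$. By Lemma 3.3, $\xi s$ is computable on all strings. Hence $v(\sigma)=\big((\xi s)(\sigma0)+(\xi s)(\sigma1)\big)/\xi(\sigma)$ is computable on $T$, and so is $N$. Now apply Lemma 3.3 to $N$ with $B(\sigma)=3+2|\sigma|$.

*The sum is finite.* By Definition 2.1, there is $K>0$ such that $\eta(\sigma)\le K\mu(\sigma)$ for all $\sigma\prec X$. Dividing by $\xi(\sigma)$ and writing $L=KC$, we obtain
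$$1+S(\sigma)\le L\,r(\sigma)\qquad(\sigma\prec X).$$
Therefore both $S\le L$ and $r\ge1/L$ hold along $X$. For $\sigma\prec X$ and $\sigma k\in T$, it follows that
$$\left(\frac{\mu(k|\sigma)}{\xi(k|\sigma)}-1\right)^2=\left(\frac{r(\sigma k)}{r(\sigma)}-1\right)^2\le L^2s(\sigma k). \tag{3}$$
Averaging (3) with the weights $\xi(k|\sigma)$ and using (1) gives
$$D\big(\mu(\cdot|\sigma)\,\|\,\xi(\cdot|\sigma)\big)\le L^2v(\sigma). \tag{4}$$
Apply (3) and (4) with $\sigma=X_{<n}$ and $k=X_n$. The first $m$ terms of the series in the theorem then sum to at most $L^2S(X_{\le m})\le L^3$, for every $m$. □

**Remark 3.4.** For the sum of divergences alone, the logarithmic calculation in [3] is equally short once Rute's martingale characterization is granted. The saving here is that this characterization is not needed, and that the same calculation replaces the whole proof of the convergence in ratio, including its upcrossing argument.

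## 4 Non-computability of the Rate

Suppose now that the data form a fixed computable sequence $A$. The error of $\xi$ at step $n$ is $\xi(\overline{A_n}|A_{<n})$. The next statement contains [3, Theorem 4.4]. The proposed bound may depend on $\xi$, and $\xi$ need not be computable.

**Theorem 4.1.** *For every computable $A\in2^\omega$, there is a computable probability measure $\nu$ with the following property. If a measure $\xi$ m-dominates $\nu$, then no computable non-increasing sequence $(b_n)_n$ of reals tending to $0$ m-dominates $\big(\xi(\overline{A_n}|A_{<n})\big)_n$.*

The weights in the proof are the terms of the usual example of a Specker sequence [9]. The last step is the standard waiting argument (see [5, Chap. 0]), a version of which also ends Miyabe's proof. For the halting set, see [7].

*Proof.* Let $f(1),f(2),\dots$ be a computable enumeration of the halting set without repetitions, and put $a_n=2^{-f(n)-2}$. Then $\sum_na_n\le1/2$. Let $\nu$ be the distribution obtained by flipping the $n$-th bit of $A$ with probability $a_n$, independently for each $n$:
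$$\nu(\sigma)=\prod_{n\le|\sigma|,\ \sigma_n\ne A_n}a_n\prod_{n\le|\sigma|,\ \sigma_n=A_n}(1-a_n).$$
This is a computable probability measure. By the union bound, $\nu(A_{<n})\ge1/2$ for all $n$.

Suppose that $\nu\le C\xi$. Then $\xi(A_{<n})>0$, and
$$\xi(\overline{A_n}|A_{<n})\ \ge\ \frac{\xi(A_{<n}\overline{A_n})}{\xi(\lambda)}\ \ge\ \frac{\nu(A_{<n})\,a_n}{C\xi(\lambda)}\ \ge\ \frac{a_n}{2C\xi(\lambda)}. \tag{5}$$
So if a sequence $(b_n)_n$ as in the statement m-dominated the errors, there would be a positive integer $c$ with $a_n\le cb_n$ for all $n$.

Given $e$, search in parallel for an $m$ such that $cb_m<2^{-e-2}$. For every $n\ge m$ we have $a_n\le cb_m<2^{-e-2}$, and so $f(n)>e$. Hence $e$ is in the halting set exactly when it occurs among $f(1),\dots,f(m)$. This decides the halting problem, a contradiction. □

**Remark 4.2.** The same construction gives two more results of [3]. First, the errors are summable [3, Corollary 4.1]. Indeed, $\xi(A_{<n})\ge1/(2C)$ and the strings $A_{<n}\overline{A_n}$ are pairwise incomparable, so
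$$\sum_n\xi(\overline{A_n}|A_{<n})\le2C\sum_n\xi(A_{<n}\overline{A_n})\le2C\xi(\lambda).$$
Second, any summable computable sequence of positive rationals can serve as $(a_n)_n$ in the definition of $\nu$, after division by an integer that makes its sum at most $1/2$. Inequality (5) then proves [3, Theorem 4.3].
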